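# The Variance and Bias of Multivariate Concomitants of Order Statistics

Claude

*Autonomous unpublished manuscript*

**Abstract**

The multivariate concomitants estimate of a distribution function matches simulated covariates to a fixed design by recursive median splits. We obtain its asymptotic variance, and a central limit theorem about its mean, for any number $d$ of covariates. This extends Hesterberg's variance formula for $d=1$. We assume that the conditional distribution of the residual has one bounded derivative and satisfies a continuity condition. The covariates may be dependent; our condition on their density is met by all strongly log-concave densities and by all positive $C^2$ densities on a closed box or ellipsoid. For $d\ge2$, uniform covariates, smooth models and Hammersley points, the bias is $O(n^{-2/d})$ up to logarithms, and no design improves the exponent. In that setting the bias is negligible for $d\le3$, but need not be for $d\ge4$. A modified estimate is exactly unbiased and, under slightly more smoothness than the variance theorem needs, has the same normal limit in every dimension.

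*Mathematics Subject Classification: 65C05, 62G30*

**Keywords:** Concomitants, k-d Trees, Quasi-Monte Carlo

## 1. Introduction

Our subject is Monte Carlo estimation of the distribution function $F_Y$ of a simulation output

$$Y=S(X)+\epsilon, \tag{1.1}$$

where $S$ is a known function and $X$ is a vector of $d$ covariates with known distribution $P$. The residual $\epsilon$ may depend on $X$. Given $n$ independent observations, the concomitants method keeps the residuals and replaces the observed covariates by evenly spread design points.

Hesterberg (n.d.) found the asymptotic variance of this estimate for $d=1$. For larger $d$ he proposed a recursive algorithm for matching observations to design points, and stated without proof that the variance is $O(n^{-1})$. Under conditions (A) and (B) below we prove this, identify the constant, and show that the estimate is asymptotically normal about its mean.

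Section 2 describes the matching. Section 3 gives the variance theorem, the order of the bias for uniform covariates, and an unbiased modification.

## 2. Recursive Matching

We first describe the algorithm, then its population version, and finally a function which will determine the variance.

Nodes are binary words $v$. A node has depth $|v|$ and splitting coordinate $j(v)=1+(|v|\bmod d)$. Let $N_\emptyset=\{1,\ldots,n\}$ and $n_v=\#N_v$. If $n_v\ge2$, let $N_{v0}$ consist of the first $\lfloor n_v/2\rfloor$ elements of $N_v$, and $N_{v1}$ of the rest. A list $y_1,\ldots,y_n$ in $\mathbf R^d$ is *sorted* if, for every such $v$,

$$y_{i,j(v)}\le y_{i',j(v)}\qquad(i\in N_{v0},\ i'\in N_{v1}). \tag{2.1}$$

`Algorithm:`

`Sort the design by recursive splitting, giving` $\xi_1,\ldots,\xi_n$.

`Sort the covariates, giving` $X_{(i)}$ `with residuals` $\epsilon_{[i]}$.

`Let` $\hat F(a)=n^{-1}\sum_i I(S(\xi_i)+\epsilon_{[i]}\le a)$.

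The design is nonrandom and may change with $n$. Its ties are broken arbitrarily. The *discrepancy* of a list is

$$D=\sup_R\big|n^{-1}\#\{i:y_i\in R\}-P(R)\big|,$$

where $R$ ranges over boxes (products of intervals). For continuous $P$ we have $D\ge1/n$, and $D\to0$ is equivalent to weak convergence of the empirical distribution to $P$.

The splits form a k-d tree (Bentley 1975). Nurbekyan, Iannantuono and Oberman (2019) constructed the corresponding transport map between densities bounded above and below. Zhang, Wang and Zhang (2026) proved consistency of the empirical splits at fixed depth, and convergence rates for a version with the partition fixed at its population value. Neither gives a limit distribution. For quadratic optimal transport, a different matching which we do not treat, González-Sanz, Mordant and Sheng (2026) and Kono (2026) prove central limit theorems in dimensions up to three. Packham and Schmidt (2010) study the use of ranks in each coordinate separately.

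Call $V$ *$\kappa$-strongly convex* if $\kappa>0$ and $V-\kappa|x|^2/2$ is convex. We use the following condition.

**(A)** $P$ has density $f=e^{-V}$ on an open convex set $\Omega$, and $f=0$ elsewhere. The function $V+\beta|x|^2/2$ is convex for some $\beta\ge0$, and one of the following holds:

- **(A1)** Outside a compact subset of $\Omega$, $V$ agrees with a function $V_0$ that is strongly convex on $\Omega$.
- **(A2)** $V$ is Lipschitz, and $\Omega$ is the intersection of an open box with $\{\rho<0\}$ for some strongly convex $\rho:\mathbf R^d\to\mathbf R$.

Case (A1) includes every nondegenerate normal distribution, truncated to any open convex set. Case (A2) includes every positive $C^2$ density on a compact box or ellipsoid, with any number of modes.

Let $R_\emptyset=\mathbf R^d$. Let $\theta_v$ be the median of $x_{j(v)}$ under $P(\cdot|R_v)$. The cut $\Gamma_v=R_v\cap\{x_{j(v)}=\theta_v\}$ divides $R_v$ into a lower open box $R_{v0}$ and an upper one $R_{v1}$. Thus $P(R_v)=2^{-|v|}$.

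For a bounded vector field $g$, let $\bar g_v=\mathrm E[g(X)|X\in R_v]$. Define $\psi_k(x)=\bar g_v\cdot x+c_v$ on each cell $R_v$ of depth $k$. The constants are chosen so that $\mathrm E[\psi_k(X)]=0$ and

$$\int_{\Gamma_w}(\psi_k^+-\psi_k^-)f=0\qquad(|w|<k). \tag{2.2}$$

Here $\psi_k^\pm$ are the limits from above and below the cut. The integral is $(d-1)$-dimensional, and is evaluation at a point if $d=1$. Working up from the deepest cuts, each equation fixes the offset between the two halves of $R_w$, so the constants are unique. Lemma 4 shows that under (A) the limit

$$\psi[g]=\lim_{k\to\infty}\psi_k$$

exists in $L^2(P)$. We call it the *tree primitive* of $g$. It is linear in $g$, and $g$ need not be a gradient.

## 3. Concomitants of Order Statistics

We recall the univariate result, extend it to $d$ covariates, and then consider bias. Let $Q(b|x)=\Pr(\epsilon\le b|X=x)$. For fixed $a$ put

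$$h(u,x)=Q(a-S(u)|x),\qquad q(x)=h(x,x),\qquad g(x)=\nabla_2h(x,x),$$

where $\nabla_2$ is the gradient in the second argument.

Concomitants go back to David (1973), and their use in simulation to Efron (1990) and Do and Hall (1992), who also give a variance formula. For $d=1$, quantile design points, and $Q$ twice differentiable in $x$, Hesterberg's formula is

$$\lim n\mathrm{Var}(\hat F(a))=\mathrm E[q(X)(1-q(X))]+2\iint_{s<t}g(s)g(t)F_X(s)(1-F_X(t))\,ds\,dt. \tag{3.1}$$

### 3.1 Multivariate Concomitants

We need one derivative of $h$.

**(B)** On $\Omega\times\Omega$, $h$ is differentiable in its second argument and $|\nabla_2h|\le L$. Both $h$ and $\nabla_2h$ are continuous at $(x,x)$ for almost every $x$.

Write $o_2(r_n)$ for a random variable whose $L^2$ norm is $o(r_n)$.

**Theorem 1**

Let $d\ge1$. Suppose that (A) and (B) hold, and that the designs lie in $\Omega$ and have discrepancy tending to zero. Then, with $\psi=\psi[g]$,

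$$\hat F(a)-\mathrm E[\hat F(a)]=n^{-1}\sum_{i=1}^n\{I(Y_i\le a)-q(X_i)+\psi(X_i)\}+o_2(n^{-1/2}). \tag{3.2}$$

Consequently

$$\lim_{n\to\infty}n\mathrm{Var}(\hat F(a))=\sigma^2:=\mathrm E[q(X)(1-q(X))]+\mathrm E[\psi(X)^2], \tag{3.3}$$

and $\sqrt n(\hat F(a)-\mathrm E[\hat F(a)])$ converges in distribution to $N(0,\sigma^2)$. Furthermore:

(a) If the covariates are independent, then

$$\mathrm E[\psi(X)^2]=\sum_v2^{|v|}\Big(\int\Lambda_v(s)\gamma_v(s)\,ds\Big)^2. \tag{3.4}$$

Here, with $j=j(v)$, $\Lambda_v(s)$ is the smaller of $P(R_v\cap\{x_j<s\})$ and $P(R_v\cap\{x_j>s\})$, and $\gamma_v(s)$ is the conditional mean of the $j$th component of $g$ on $R_v\cap\{x_j=s\}$. If $d=1$, then (3.3) reduces to (3.1).

(b) If $V$ is $\kappa$-strongly convex, then $n\mathrm{Var}(\hat F(a))\le1/4+L^2/\kappa$ for every $n$, every $d$, and every design in $\Omega$.

(c) Suppose that (B) holds for every $a$ in a compact interval $J$, and that $Q(b|x)$ and $\nabla_xQ(b|x)$ are Lipschitz in $b$, uniformly in $x$. Then $\sqrt n(\hat F-\mathrm E[\hat F])$ converges in the Skorokhod space on $J$ to a continuous Gaussian process, with covariance given by (3.2).

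All proofs are in the appendix.

The first term of (3.3) is the noise in the residuals. The second is the cost of moving them to new covariate values, and it vanishes if $\epsilon$ is independent of $X$. Simple Monte Carlo has $\mathrm{Var}(q(X))$ in place of the second term. Concomitants therefore reduce the asymptotic variance exactly when $\mathrm E[\psi(X)^2]<\mathrm{Var}(q(X))$. The limit does not depend on the design.

Sorting is unaffected by increasing transformations of the individual coordinates, so (A) and (B) need only hold after one such transformation. For example, the theorem applies to a nondegenerate normal copula with any continuous marginals supported on intervals, provided (B) holds on the normal scale. If $X$ is generated from a uniform vector $U$ and the matching is done on $U$, then (A) holds whatever the law of $X$.

For $d=1$ we use one derivative in place of two, and no joint density. We do ask for boundedness and continuity in (B). Hesterberg does not state such conditions, although his proof treats its Taylor remainders as uniform.

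### 3.2 Bias

Hesterberg notes that the univariate bias is $O(1/n)$. With more covariates it can be much larger. Let $b(a)=\mathrm E[\hat F(a)]-F_Y(a)$.

**Theorem 2**

Let $d\ge2$ and let $P$ be uniform on $\Omega=(0,1)^d$.

(a) If $h$ has a Lipschitz gradient on $\Omega\times\Omega$, there is a constant $C$ such that every design in $\Omega$ with discrepancy $D$ satisfies

$$|b(a)|\le CD\log^2(2/D)\quad(d=2),\qquad|b(a)|\le CD^{2/d}\quad(d\ge3).$$

(b) There is a model, with $h$ a polynomial for $1\le a\le2$, such that for every $n$ and every design in $\Omega$,

$$\max(|b(1)|,|b(2)|)\ge n^{-2/d}/1296.$$

Hammersley points have $D=O(n^{-1}\log^{d-1}n)$ (Niederreiter 1978). With those points, in the setting of (a), we may replace $\mathrm E[\hat F(a)]$ by $F_Y(a)$ in (3.2) when $d$ is 2 or 3. By (b) this fails in general for $d\ge4$. For $d\ge5$ the mean square error can be of larger order than that of simple Monte Carlo.

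### 3.3 Unbiased Concomitants

The bias can be removed by matching two halves of the sample to each other. The exchange of halves follows the sample splitting used in semiparametric estimation (Schick 1986).

Let $n=2m$. Sort each half, giving $(X_{(i)},\epsilon_{[i]})$ and $(X'_{(i)},\epsilon'_{[i]})$ for $i\le m$. Generate $W_1,\ldots,W_m$, independent of each other and of the data, with $W_i$ distributed as $X_{(i)}$. Put

$$A=\sum_{i=1}^m\{I(S(W_i)+\epsilon_{[i]}\le a)-I(S(X'_{(i)})+\epsilon_{[i]}\le a)\}.$$

Define $A'$ by exchanging the halves, and let

$$\tilde F(a)=n^{-1}\Big\{\sum_{i=1}^nI(Y_i\le a)+A+A'\Big\}.$$

**Theorem 3**

The estimate $\tilde F(a)$ is unbiased. If (A) holds and $h$ has a bounded continuous gradient on $\Omega\times\Omega$, then in every dimension $\tilde F(a)-F_Y(a)$ has the expansion on the right of (3.2).

No further observations of $Y$ are needed. For uniform covariates each $W_i$ can be generated from $O(\log n)$ beta variables, as described in the proof of Theorem 2. The estimate $\tilde F$ need not be monotone.

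## Appendix: Proofs of the Theorems

Given $\mathbf X=(X_1,\ldots,X_n)$, the $\epsilon_{[i]}$ are independent with distributions $Q(\cdot|X_{(i)})$. Accordingly we write

$$n\hat F(a)=Z+H,\qquad H=\sum_ih(\xi_i,X_{(i)}),\qquad\mathrm E[Z|\mathbf X]=0. \tag{A.1}$$

Most of the work concerns $H$. We prove a moment inequality for sorted samples and use it to approximate $H$ by statistics involving finitely many cuts. This plan is modeled on Hájek's (1968) treatment of rank statistics.

Condition (A) is in force, and $C,c$ denote positive constants independent of $n$. We use three published results.

- The Prékopa–Leindler inequality (see Gardner 2002): if nonnegative measurable functions on a Euclidean space satisfy $\phi((z+z')/2)^2\ge\phi_0(z)\phi_1(z')$ for all $z,z'$, then $(\int\phi)^2\ge\int\phi_0\int\phi_1$.
- Kiefer's (1961) inequality, extended from orthants to boxes by inclusion and exclusion: the discrepancy $D_n$ of the sample satisfies $\Pr(\sqrt nD_n>s)\le Ce^{-cs^2}$.
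- Lemma 19.24 of van der Vaart (1998): if random functions $\phi_n$ lie in a Donsker class and $\int(\phi_n-\phi)^2dP\to0$ in probability, then $\sqrt n(P_n-P)(\phi_n-\phi)\to0$ in probability. Here $P_n$ is the empirical distribution.

### The cells

The cut $\Gamma_v$ meets $\Omega$, since the open convex set $R_v\cap\Omega$ has points on both sides of it. Thus $\int_{\Gamma_v}f>0$.

**Lemma 1**

(i) Let $\phi$ be affine. For boxes $R$ obtained by slightly moving the finite faces of $R_v$, the integral $\int_R\phi\,dP$ is a $C^1$ function of the face positions. Its partial derivatives are the signed integrals of $\phi f$ over the faces. For $\phi=1$ these derivatives are Lipschitz.

(ii) Let $\Omega_0$ be any compact subset of $\Omega$ under (A1), or $\overline\Omega$ under (A2). Then $\mathrm{diam}(R_v\cap\Omega)\to0$ as $|v|\to\infty$, uniformly over cells whose closures meet $\Omega_0$.

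*Proof.* Write $f=f_0f_1$, with $f_0=e^{-V_0}I_\Omega$ under (A1) and $f_0=I_\Omega$ under (A2). Then $f_0$ is log-concave, $f_1$ can be taken bounded and Lipschitz, and

$$f_0(x)+f(x)\le C\exp\Big(-\sum_j|x_j|\Big). \tag{A.2}$$

(i) Write $x=(s,y)$, where $s$ is one coordinate. Every finite face of $R_v$ lies in a hyperplane meeting $\Omega$. By (A.2), it suffices to show that $s\mapsto f_0(s,\cdot)\in L^1$ is Lipschitz near any $s_0$ in the projection of $\Omega$.

After translating $y$, we have $f_0(s,0)\ge c$ for $|s-s_0|\le2\eta$, for some $\eta>0$. For $s,s'$ within $\eta$ of $s_0$, write $s'=(1-\lambda)s+\lambda(s_0\pm2\eta)$ with $0\le\lambda\le|s-s'|/\eta$ and $\lambda<1$. By log-concavity, both $f_0(s,(1-\lambda)y)$ and $f_0(s',(1-\lambda)y)$ are at least

$$f_0(s,y)^{1-\lambda}c^\lambda\ge(1-C\lambda)f_0(s,y).$$

Integrating their minimum gives $\int(f_0(s,y)-f_0(s',y))_+dy\le C\lambda$. Now exchange $s$ and $s'$.

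(ii) Under (A2), let $r$ be the width of $R_v\cap\Omega$ in direction $j(v)$. By convexity, its volume is at least $r/d$ times the area of any perpendicular section. Since $f$ is bounded above and below on $\Omega$, the conditional density of $x_{j(v)}$ is at most $C/r$. Each child therefore has width at least $cr$, and so at most $(1-c)r$.

Under (A1), let $\nu(ds)=e^{-|s|}ds$ and $R_v=\prod_jI_j$. The density is bounded below near $\Omega_0$, so $P(R_v)\ge c\prod_j\nu(I_j)$ whenever $\overline R_v$ meets $\Omega_0$. Each child has probability $P(R_v)/2$. By (A.2), each child receives at least a fixed fraction of $\nu(I_{j(v)})$. The same holds at every ancestor of $v$, so all the $\nu(I_j)$ tend to zero geometrically. The closures of these intervals meet a fixed compact set, so their lengths tend to zero uniformly. ∎

For a sorted list, let $\theta_v^-$ be the largest $j(v)$th coordinate in $N_{v0}$, and $\theta_v^+$ the smallest in $N_{v1}$.

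**Lemma 2**

For each $k$ there are $C,c$ such that every sorted list with discrepancy $D\le c$ satisfies $|\theta_v^\pm-\theta_v|\le CD$ for $|v|<k$.

*Proof.* Suppose this holds for the ancestors of $v$. Then $N_v$ and $\{i:y_i\in R_v\}$ differ only in points within $CD$ of the ancestors' hyperplanes. There are $O(nD)$ such points, by (A.2). Hence, uniformly in $s$,

$$n^{-1}\#\{i\in N_v:y_{i,j(v)}\le s\}=P(R_v\cap\{x_{j(v)}\le s\})+O(D).$$

At $s=\theta_v$ the probability on the right has a positive derivative and is within $1/n\le D$ of $n_{v0}/n$. Taking $s=\theta_v\pm C'D$ with $C'$ large completes the induction. ∎

For $|v|=k$, move the finite faces of $R_v$ outward by $\delta_k>0$, and let $U_v$ be the intersection of the resulting box with $\Omega$. Choose $p_v\in R_v\cap\Omega$. We take $\delta_k$ so small that the enlarged box lies in $2R_v-p_v$. Since also $\Omega\subset2\Omega-p_v$, we get $\mathrm{diam}\,U_v\le2\,\mathrm{diam}(R_v\cap\Omega)$. Two facts follow.

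**(F1)** For fixed $k$ and large $n$, we have $\xi_i\in U_v$ whenever $|v|=k$ and $i\in N_v$. The same holds for the $X_{(i)}$, except with probability $O(e^{-cn})$. This follows from Lemma 2 and Kiefer's inequality.

**(F2)** If $\phi$ is bounded on $\Omega\times\Omega$ and continuous at $(x,x)$ for almost every $x$, then its oscillations satisfy $\sum_{|v|=k}2^{-k}\mathrm{osc}(\phi;U_v\times U_v)\to0$. This follows from Lemma 1(ii) and dominated convergence.

### A moment inequality

Define random boxes from the sample by $\hat R_\emptyset=\mathbf R^d$ and

$$\hat R_{v0}=\hat R_v\cap\{x_{j(v)}<\theta_v^+\},\qquad\hat R_{v1}=\hat R_v\cap\{x_{j(v)}>\theta_v^-\}.$$

Given an order statistic of one coordinate, the observations on either side of it form a random sample from the truncated distribution. This is the property behind the statistically equivalent blocks of Tukey (1947). By induction along the path to $v$, the $m=n_v$ observations in node $v$ are, given $\hat R_v=R$, a random sample from $P(\cdot|R)$. In sorted order they have density

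$$m!\,P(R)^{-m}\prod_if(y_i)\quad\text{on }K\cap R^m. \tag{A.3}$$

Here $K$ is defined by the inequalities (2.1) at $v$ and its descendants. The set $K$ is convex, and is preserved by increasing transformations of each coordinate.

**Lemma 3**

There is a constant $C$, depending only on $P$, such that for all $n$ and all functions $r_i$ with Lipschitz constants $L_i$,

$$\Big\|\sum_i\{r_i(X_{(i)})-\mathrm E[r_i(X_{(i)})]\}\Big\|_4\le C\Big(\sum_iL_i^2\Big)^{1/2}.$$

*Proof. Step 1: local changes of scale.* We find a depth $k$ and a number $\kappa>0$ with the following property. For each $|v|=k$ there is a map $t(z)=(t_1(z_1),\ldots,t_d(z_d))$, where each $t_j$ is a smooth bijection of $\mathbf R$ with $0<t_j'\le1$, such that the density $\tilde f$ of $t^{-1}(X)$ satisfies

$$\tilde f\Big(\frac{z+z'}2\Big)^2\ge\tilde f(z)\tilde f(z')e^{\kappa|z-z'|^2/4}\qquad(z,z'\in t^{-1}(U_v)). \tag{A.4}$$

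Let $\Omega_0$ be the compact set in (A1), or $\overline\Omega$ under (A2). Fix $p\in\Omega_0$, and let $L_V$ be a Lipschitz constant for $V$ near $p$. Put $M=\beta+2$. Choose $t$ with $t(0)=p$ and $t_j'(s)=e^{-Ms^2/2}$ for $|s|\le1$.

Take $z,z'\in(-\eta,\eta)^d$ with $x=t(z)$ and $x'=t(z')$ in $\Omega$, and let $y=t((z+z')/2)$. Since $|t_j''|\le M\eta$ on $(-\eta,\eta)$, for small $\eta$ we have

$$\Big|y-\frac{x+x'}2\Big|\le\frac{M\eta}8|z-z'|^2,\qquad\tfrac12|z-z'|\le|x-x'|\le|z-z'|.$$

For small $\eta$ we also have $y\in\Omega$. Under (A1) this is because $p$ is interior. Under (A2), $y$ lies coordinatewise between $x$ and $x'$, and

$$\rho(y)\le\tfrac12(\rho(x)+\rho(x'))-(c-C\eta)|z-z'|^2<0.$$

It follows that

$$V(y)\le\tfrac12(V(x)+V(x'))+(\beta+L_VM\eta)|z-z'|^2/8.$$

Since $-\log\tilde f(z)=V(t(z))+M|z|^2/2$, the inequality in (A.4) holds on this neighborhood with $\kappa=1$, once $L_VM\eta\le1$.

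Cover $\Omega_0$ by finitely many of the neighborhoods $t((-\eta,\eta)^d)$. By Lemma 1(ii), for large $k$ each $U_v$ with $\overline R_v\cap\Omega_0\ne\emptyset$ lies in one of them. Other cells occur only under (A1). For those, reduce $\delta_k$ so that $U_v$ misses $\Omega_0$. Then $V=V_0$ on the convex set $U_v$, and we take $t$ to be the identity. Also reduce $\delta_k$ so that Lemma 1(i) applies to face movements of at most $\delta_k$.

*Step 2: comparing two boxes.* The depth $k$ is now fixed. By the triangle inequality it suffices to treat $G=\sum_{i\in N_v}r_i(X_{(i)})$ for one node of that depth. Let $m=n_v$ and $\ell^2=\sum_{i\in N_v}L_i^2>0$. We work in the $z$ coordinates, where $G$ is still an $\ell$-Lipschitz function on $\mathbf R^{md}$, and we continue to write $P$ for the law.

Call a box *good* if, on the original scale, its faces are within $\delta_k$ of those of $R_v$. Let $R,R'$ be good and put $R''=(R+R')/2$. We adapt Maurey's (1991) derivation of concentration from the Prékopa–Leindler inequality. Take

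$$\phi_0=e^{\lambda G}\tilde f^{\otimes m}I_{K\cap R^m},\qquad\phi_1=e^{-\lambda G}\tilde f^{\otimes m}I_{K\cap R'^m},\qquad\phi=e^{\lambda^2\ell^2/(2\kappa)}\tilde f^{\otimes m}I_{K\cap R''^m}.$$

The hypothesis of that inequality follows from the convexity of $K$, from (A.4), and from $|\lambda|\ell s-\kappa s^2/4\le\lambda^2\ell^2/\kappa$.

Let $(G',\hat R'_v)$ be an independent copy of $(G,\hat R_v)$. By (A.3),

$$\mathrm E[e^{\lambda(G-G')}\mid\hat R_v=R,\hat R_v'=R']\le e^{\lambda^2\ell^2/\kappa}\Big(\frac{P(R'')^2}{P(R)P(R')}\Big)^m. \tag{A.5}$$

By Lemma 1(i), $\log P(R)$ has a Lipschitz gradient in the face positions. The last factor in (A.5) is therefore at most $e^\Delta$, where $\Delta=Cn|R-R'|^2$ and $|R-R'|$ is the distance between the vectors of finite face positions.

Taking $\lambda=\pm1/\ell$ shows that $|G-G'|>\ell(\Delta+s)$ has conditional probability at most $Ce^{-s}$. So the conditional fourth moment of $G-G'$ is at most $C\ell^4(1+\Delta)^4$.

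*Step 3: averaging over the boxes.* When both boxes are good, Lemma 2 gives $\Delta\le Cn(D_n^2+D_n'^2)$. (If a discrepancy exceeds the threshold in that lemma, this bound is trivial.) By Kiefer's inequality the right side has bounded moments.

The event that some box is not good has probability $O(e^{-cn})$. On that event use $|G-G'|\le\ell(|\mathbf X|+|\mathbf X'|)$ on the original scale, together with $\mathrm E|\mathbf X|^8\le Cn^4$ and the Cauchy–Schwarz inequality. Hence

$$\|G-\mathrm E[G]\|_4\le\|G-G'\|_4\le C\ell.$$

The same crude bound, applied to the whole sum, covers the finitely many $n<2^k$. ∎

### Linearization

**Lemma 4**

Let $g$ be a bounded vector field and $T_k=\sum_{|v|=k}\sum_{i\in N_v}\bar g_v\cdot X_{(i)}$. For fixed $k$,

$$T_k-\mathrm E[T_k]=\sum_i\psi_k(X_i)+o_2(\sqrt n).$$

Moreover $\psi_k$ converges in $L^2(P)$ as $k\to\infty$.

*Proof.* For a vector $s=(s_w)_{|w|<k}$ of cut positions, let $\phi_s$ equal $\bar g_v\cdot x+c_v$ on the cell $v$ determined by $s$. Points on a cut are assigned to its lower side. Then $\phi_\theta=\psi_k$ almost everywhere. With $\hat s_w=\theta_w^-$, almost surely

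$$T_k+\sum_vn_vc_v=nP_n\phi_{\hat s}.$$

By Lemma 2, $\hat s-\theta=O_P(n^{-1/2})$. Each $\phi_s$ is a sum of $2^k$ fixed square-integrable functions multiplied by indicators of boxes, so the $\phi_s$ form a Donsker class. They depend continuously on $s$ in $L^2(P)$. Hence $(P_n-P)(\phi_{\hat s}-\phi_\theta)=o_P(n^{-1/2})$.

By Lemma 1(i), $P\phi_s$ is $C^1$ near $\theta$. Its derivative in $s_w$ at $\theta$ is minus the integral in (2.2), which is zero. Therefore $P\phi_{\hat s}=o_P(n^{-1/2})$, and

$$\zeta_n=n^{-1/2}\Big\{T_k+\sum_vn_vc_v-\sum_i\psi_k(X_i)\Big\}\to0$$

in probability. By Lemma 3, $\zeta_n-\mathrm E[\zeta_n]$ is bounded in $L^4$. Tightness then forces $\mathrm E[\zeta_n]$ to be bounded. So $\zeta_n$ is bounded in $L^4$ and tends to zero in $L^2$, which gives the expansion.

Let $g^{(k)}$ equal $\bar g_v$ on each cell of depth $k$. The expansion and Lemma 3 give

$$\|\psi_k\|_2^2=\lim_nn^{-1}\mathrm{Var}(T_k)\le C\|g^{(k)}\|_2^2,$$

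with $C$ independent of $k$ and $g$. For $l>k$, uniqueness in (2.2) shows that $\psi_l-\psi_k$ is the depth-$l$ function built from $g^{(l)}-g^{(k)}$. Thus $\|\psi_l-\psi_k\|_2\le C\|g^{(l)}-g^{(k)}\|_2$. The $g^{(k)}$ form a bounded martingale, so the $\psi_k$ are a Cauchy sequence. ∎

**Lemma 5**

Let $h$ be any measurable function satisfying (B), let $g(x)=\nabla_2h(x,x)$, and let the designs be as in Theorem 1. Then $H=\sum_ih(\xi_i,X_{(i)})$ satisfies

$$H-\mathrm E[H]=\sum_i\psi[g](X_i)+o_2(\sqrt n).$$

*Proof.* Fix $k$ and let $\omega_v=\mathrm{osc}(\nabla_2h;U_v\times U_v)\le2L$. For $|v|=k$ and $i\in N_v$, put $r_i(x)=h(\xi_i,x)-\bar g_v\cdot x$. Then $H-T_k=\sum_ir_i(X_{(i)})$.

By (F1), for large $n$ the function $r_i$ is $\omega_v$-Lipschitz on the convex set $U_v$. Extend it from $U_v$ to an $\omega_v$-Lipschitz function $\bar r_i$ on $\mathbf R^d$. On $\Omega$ we have $|r_i(x)-\bar r_i(x)|\le4L|x-p_v|$. By (F1) again, $\sum_i(r_i-\bar r_i)(X_{(i)})$ vanishes outside an event of exponentially small probability, so it tends to zero in $L^2$.

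Lemma 3 applied to the $\bar r_i$, together with Lemma 4, now gives

$$\limsup_nn^{-1/2}\Big\|H-\mathrm E[H]-\sum_i\psi[g](X_i)\Big\|_2\le C\Big(\sum_{|v|=k}2^{-k}\omega_v^2\Big)^{1/2}+\|\psi_k-\psi[g]\|_2.$$

Let $k\to\infty$ and use (F2). ∎

### Proof of Theorem 1

Lemma 5 handles $H$ in (A.1). The difference $Z-\sum_i\{I(Y_i\le a)-q(X_i)\}$ is the sum of the variables

$$I(S(\xi_i)+\epsilon_{[i]}\le a)-I(S(X_{(i)})+\epsilon_{[i]}\le a),$$

each centered at its mean given $\mathbf X$. They are conditionally independent. The two events in each are nested, so its conditional variance is at most $|h(\xi_i,X_{(i)})-h(X_{(i)},X_{(i)})|$. By (F1) and (F2), the expected sum of these bounds is $o(n)$. Thus

$$Z=\sum_i\{I(Y_i\le a)-q(X_i)\}+o_2(\sqrt n). \tag{A.6}$$

This proves (3.2). Formula (3.3) and normality follow, since $I(Y\le a)-q(X)$ and $\psi(X)$ are uncorrelated.

(a) Let $\chi_v=I_{R_{v1}}-I_{R_{v0}}$. By Lemma 1(ii) the cells generate the Borel sets up to null sets. So $g^{(k)}\to g$ almost everywhere, and the Haar functions $2^{|v|/2}\chi_v$ are an orthonormal basis of the mean-zero functions in $L^2(P)$.

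For $k>|v|$, let $\bar\psi_k(s)$ be the conditional mean of $\psi_k$ on $R_v\cap\{x_j=s\}$, where $j=j(v)$. By independence, the conditional law of the other coordinates does not depend on $s$. Hence $\bar\psi_k$ is piecewise affine, and its slope is the conditional mean of the $j$th component of $g^{(k)}$. Each of its jumps is a multiple of a sum of the integrals in (2.2), so it is continuous. Integration by parts gives

$$\mathrm E[\psi_k(X)\chi_v(X)]=-\int\bar\psi_k\,d\Lambda_v=\int\Lambda_v(s)\bar\psi_k'(s)\,ds.$$

Let $k\to\infty$, using dominated convergence on the right. Parseval's identity yields (3.4).

If $d=1$, then $\psi_k$ is continuous with derivative $g^{(k)}$, so $\psi$ is an ordinary primitive of $g$. Hence $\psi(X)=-\int g(s)\{I(X\le s)-F_X(s)\}ds$, whose variance is the second term of (3.1).

(b) Apply (A.5) at the root, with $t$ the identity, $R=R'=\mathbf R^d$, $G=H$ and $\ell^2=nL^2$. Since $H-H'$ is symmetric,

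$$1+\lambda^2\mathrm{Var}(H)\le\mathrm E[e^{\lambda(H-H')}]\le e^{\lambda^2nL^2/\kappa}.$$

Letting $\lambda\to0$ gives $\mathrm{Var}(H)\le nL^2/\kappa$. Also $\mathrm{Var}(Z)\le n/4$, and $Z$ and $H$ are uncorrelated.

(c) Consider $n^{-1/2}Z$ and $n^{-1/2}(H-\mathrm E[H])$ as processes in $a$. Their joint finite-dimensional distributions converge, by (A.6) and Lemma 5. The Gaussian limits have increment variances $O(|a-a'|)$, and so have continuous versions.

By Theorem 13.5 of Billingsley (1999), each process converges if its increments $\Delta_1,\Delta_2$ over adjacent intervals of total length $\delta$ satisfy $\mathrm E[\Delta_1^2\Delta_2^2]\le C\delta^2$. For the second process this follows from Lemma 3 and the Cauchy–Schwarz inequality. For the first, condition on $\mathbf X$. Each observation then contributes the centered indicators of two disjoint events of probability at most $C\delta$, independently of the others. Expanding the product gives the bound $3(C\delta)^2$. Both limits are continuous, so the sum of the two processes converges. ∎

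### Proof of Theorem 2

(a) Follow the path to a node $v$ of depth $k$, starting from the unit cube and keeping a fraction $\alpha_l$ of the side that is cut at depth $l$. Let $\Phi(\alpha,y)$ be the point of the final box with relative coordinates $y\in[0,1]^d$. This map is affine in each argument separately. Let $\mu_v$ be the center of the dyadic cell $R_v\cap\Omega$, and $y_0=(1/2,\ldots,1/2)$. Replacing $\alpha_0,\alpha_1,\ldots$ in turn by $1/2$ gives

$$|\Phi(\alpha,y)-\mu_v|\le2\sum_{l<k}2^{-l/d}|\alpha_l-\tfrac12|+2\cdot2^{-k/d}|y-y_0|. \tag{A.7}$$

We may assume $D\le1/4$. Let $k_0$ be the largest integer with $2^{k_0}D\le1/4$, and let $k\le k_0$.

For the design, cut the closed cube at the design's values $\theta_w^-$. The box for node $v$ contains all the points of that node, and its interior contains no other design points. So the number of the node's points in any sub-box, divided by $n$, is within $D$ of the volume of that sub-box. In particular the box has volume within $2D$ of $2^{-k}$. It follows that $\alpha_l=1/2+O(2^lD)$, and that the relative coordinates of the node's points have mean $y_0+O(2^kD)$. By (A.7),

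$$|\xi_i-\mu_v|\le C2^{-k/d}\quad(i\in N_v),\qquad\Big|n_v^{-1}\sum_{i\in N_v}\xi_i-\mu_v\Big|\le C2^{k(1-1/d)}D. \tag{A.8}$$

For the sample, use the boxes $\hat R_v\cap\Omega$. By the argument preceding (A.3), the $\alpha_l$ are independent, and the unsorted relative coordinates are uniform and independent of them. A child with $r$ of its parent's $m$ points has $\alpha_l\sim\mathrm{Beta}(r+1,m-r)$. Thus

$$0\le\mathrm E[\alpha_l]-\tfrac12\le C2^l/n,\qquad\|\alpha_l-\tfrac12\|_2\le C(2^l/n)^{1/2}.$$

The expected mean of the node's observations is $\Phi(\mathrm E[\alpha],y_0)$. Since $1/n\le D$, the second bound in (A.8) also holds with $\mathrm E[X_{(i)}]$ in place of $\xi_i$. Also (A.7) gives $\|X_{(i)}-\mu_v\|_2\le C2^{-k/d}$, with an extra factor $k+1$ if $d=2$.

Put $e_v=n^{-1}\sum_{i\in N_v}(\xi_i-\mathrm E[X_{(i)}])$. Then $|e_v|\le C2^{-|v|/d}D$ and $e_v=e_{v0}+e_{v1}$. Let $\tilde g(x)=\nabla_1h(x,x)$, the gradient in the first argument. Taylor expansion about $(\mu_v,\mu_v)$ gives

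$$b(a)=n^{-1}\sum_i\mathrm E[h(\xi_i,X_{(i)})-h(X_{(i)},X_{(i)})]=\sum_{|v|=k_0}\tilde g(\mu_v)\cdot e_v+O(2^{-2k_0/d}),$$

with an extra factor $(k_0+1)^2$ in the remainder if $d=2$. Writing $v^-$ for the parent of $v$, the last sum equals

$$\tilde g(\mu_\emptyset)\cdot e_\emptyset+\sum_{1\le|v|\le k_0}(\tilde g(\mu_v)-\tilde g(\mu_{v^-}))\cdot e_v=O\Big(D\sum_{k=0}^{k_0}2^{k(1-2/d)}\Big).$$

Since $2^{k_0}$ is of order $1/D$, part (a) follows.

(b) Let $Y$ be independent of $X$, with $F_Y(y)=y^2/9$ on $[0,3]$, and let $S(x)=x_1$. For $1\le a\le2$ we have $h(u,x)=(a+x_1-u_1)^2/9$. Therefore

$$18b(1)-9b(2)=n^{-1}\sum_i\mathrm E[(X_{(i),1}-\xi_{i,1})^2].$$

Let $N_v=\{i\}$. Given its box $\hat R_v\cap\Omega$, the point $X_{(i)}$ is uniform on it. So the $i$th term is at least $\mathrm E[r^2]/12$, where $r$ is the length of the first side of the box. That side has been cut at most $1+d^{-1}\log_2n$ times, by independent fractions with means at least $1/2$. Hence $\mathrm E[r]\ge n^{-1/d}/2$, and $27\max(|b(1)|,|b(2)|)\ge n^{-2/d}/48$. ∎

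### Proof of Theorem 3

The pairs $(W_i,\epsilon_{[i]})$ and $(X'_{(i)},\epsilon_{[i]})$ have the same law. So $\mathrm E[A]=0$, and likewise $\mathrm E[A']=0$.

Let $\mathbf X,\mathbf X'$ now denote the covariates of the two halves. By (F1) and (F2),

$$\sum_i\mathrm E|h(X'_{(i)},X_{(i)})-q(X_{(i)})|=o(m), \tag{A.9}$$

and the sum is unchanged if $W_i$ replaces $X'_{(i)}$. Condition on $\mathbf X$, $\mathbf X'$ and the $W_i$. The argument for (A.6) gives

$$A=\sum_ih(W_i,X_{(i)})-\sum_ih(X'_{(i)},X_{(i)})+o_2(\sqrt n).$$

These two sums have the same mean given $\mathbf X$. The first has conditionally independent terms in $[0,1]$, so by (A.9) it differs from that mean by $o_2(\sqrt n)$.

For the second, realize $\mathbf X$ as the start of an infinite sample. Almost surely the $X_{(i)}$ are then designs with discrepancy tending to zero. Apply Lemma 5 conditionally, with the arguments of $h$ exchanged. The conditional mean square of its remainder, divided by $m$, tends to zero and is bounded by a constant, by Lemma 3. Dominated convergence gives

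$$A=-\sum_{i=1}^m\psi[\tilde g](X_i')+o_2(\sqrt n),$$

where $\tilde g(x)=\nabla_1h(x,x)$. The corresponding expansion holds for $A'$.

Finally, Lemma 5 applied to the function $(u,x)\mapsto q(x)$ shows that $\psi[\nabla q]=q-F_Y(a)$. Since $\nabla q=\tilde g+g$,

$$I(Y\le a)-F_Y(a)-\psi[\tilde g](X)=I(Y\le a)-q(X)+\psi[g](X),$$

which is the summand in (3.2). ∎

## References

Bentley, J. L. (1975) "Multidimensional Binary Search Trees Used for Associative Searching," *Communications of the ACM* **18**, 509-517.

Billingsley, P. (1999) *Convergence of Probability Measures*, 2nd ed., Wiley, New York.

David, H. A. (1973) "Concomitants of Order Statistics," *Bull. Int. Statist. Inst.* **45**, 295-300.

Do, K. and Hall, P. (1992) "Distribution Estimation using Concomitants of Order Statistics, with Application to Monte Carlo Simulation for the Bootstrap," *Journal of the Royal Statistical Society, Series B* **54**, 595-607.

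Efron, B. (1990) "More Efficient Bootstrap Computations," *Journal of the American Statistical Association* **85**, 79-89.

Gardner, R. J. (2002) "The Brunn-Minkowski Inequality," *Bulletin of the American Mathematical Society* **39**, 355-405.

González-Sanz, A., Mordant, G. and Sheng, S. (2026) "Empirical Optimal Transport Potentials: Fast Rates and a Functional Central Limit Theorem," arXiv:2608.00649.

Hájek, J. (1968) "Asymptotic Normality of Simple Linear Rank Statistics under Alternatives," *Annals of Mathematical Statistics* **39**, 325-346.

Hesterberg, T. (n.d.) "Multivariate Extensions of Nonlinear Control Variates and Concomitants of Order Statistics," manuscript.

Kiefer, J. (1961) "On Large Deviations of the Empiric D.F. of Vector Chance Variables and a Law of the Iterated Logarithm," *Pacific Journal of Mathematics* **11**, 649-660.

Kono, H. (2026) "Central Limit Theorems for Optimal Transport Functionals," arXiv:2610.27857.

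Maurey, B. (1991) "Some Deviation Inequalities," *Geometric and Functional Analysis* **1**, 188-197.

Niederreiter, H. (1978) "Quasi-Monte Carlo Methods and Pseudo-Random Numbers," *Bulletin of the American Mathematical Society* **84**, 957-1041.

Nurbekyan, L., Iannantuono, A. and Oberman, A. M. (2019) "No-collision Transportation Maps," arXiv:1912.02317.

Packham, N. and Schmidt, W. M. (2010) "Latin Hypercube Sampling with Dependence and Applications in Finance," *Journal of Computational Finance* **13**, 3, 81-111.

Schick, A. (1986) "On Asymptotically Efficient Estimation in Semiparametric Models," *Annals of Statistics* **14**, 1139-1151.

Tukey, J. W. (1947) "Non-Parametric Estimation II. Statistically Equivalent Blocks and Tolerance Regions: The Continuous Case," *Annals of Mathematical Statistics* **18**, 529-539.

van der Vaart, A. W. (1998) *Asymptotic Statistics*, Cambridge University Press.

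Zhang, Y., Wang, T. and Zhang, J. (2026) "SRRM: Improving Recursive Transport Surrogates in the Small-Discrepancy Regime," arXiv:2603.18781.
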